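\documentclass[12pt]{amsproc}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}

\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title[Proportional Allocation on an Unknown Network]{Proportional Allocation for Unicast Service When the Designer Cannot See the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Generalized proportional allocation multiplies a vector of demands by the largest factor that the network can carry. Sinha and Anastasopoulos combine this rule with taxes that use the constraint of every link. We ask what can be implemented when the designer observes only the scaling factor, and knows only the number $N$ of agents and an upper bound $L$ on the number of links. Agents have complete information, messages are arbitrary, and welfare must be guaranteed at every pure Nash equilibrium.

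The answer depends on the \emph{reach} of the mechanism, the number of demands that one agent can change by deviating from an equilibrium. Let $L\ge3$ and $N\ge6L$. With reach one, as in the original mechanism, the best guarantee is a $\Theta(1/L)$ fraction of the optimal welfare. Reach two raises it to $\Omega(1/(\log^2L\,\log N))$. A constant fraction requires reach $\Omega(\log L)$, and reach $\lfloor\log_2L\rfloor+1$ gives every fraction below one. The least reach that permits exact implementation is $L-1$ or $L$. Our mechanisms work for all $N\ge3$ and are feasible and strongly budget balanced on and off equilibrium. Their taxes vanish at equilibrium, but are discontinuous and unbounded elsewhere.
\end{abstract}

\maketitle

\section{Centralised Problem}\label{secCP}

We use the unicast model of Sinha and Anastasopoulos \cite{SA}. Each agent in $\mN=\{1,\dots,N\}$ sends data along a fixed route at a rate $x_i\ge0$, which he values at $v_i(x_i)$. Link $l$ has capacity $c^l>0$. A unit of agent $i$'s rate consumes $\alpha_i^l$ units of it, where $\alpha_i^l>0$ on his route and $\alpha_i^l=0$ elsewhere.

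We identify link $l$ with the vector $(\alpha_i^l/c^l)_{i\in\mN}$. A \emph{network} is then a set $A\subset\R_+^N$ of at most $L$ vectors, in which every agent has a positive coefficient on some link. Its highest relative load under $y\in\R_+^N$ and its capacity region are
\[
g_A(y)=\max_{a\in A}a\cdot y,\qquad P_A=\{x\in\R_+^N: g_A(x)\le1\}.
\]
The centralised problem is
\begin{equation}\label{CP}
\max_{x\in P_A}\ W(x),\qquad W(x)=\sum_{i\in\mN}v_i(x_i).\tag{CP}
\end{equation}

Inequalities between vectors hold entry by entry. We write $e_i$ for a unit vector, $\one_G$ for the indicator vector of $G\subset\mN$, $\|\xi\|_0$ for the number of non-zero entries of $\xi$, and $\ri$ for relative interior.

\subsection{Assumptions}
\begin{enumerate}
\item[(V)] Each $v_i:\R_+\to\R$ is strictly increasing, strictly concave and twice continuously differentiable, and is normalised so that $v_i(0)=0$.
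\item[(Q)] An agent who receives rate $x_i$ and pays tax $t_i$ has utility $v_i(x_i)-t_i$.
\end{enumerate}
An \emph{environment} is a pair $(A,v)$. In \cite{SA} it is also assumed that every link carries at least two agents with positive optimal rates. Our mechanisms do not need this assumption, and our impossibility results hold even if it is imposed.

\subsection{Optimality conditions}
Problem \eqref{CP} has a unique solution $x^\star$, and $g_A(x^\star)=1$. Among feasible points it is characterised by the KKT conditions: there are multipliers $\lambda_a\ge0$, which vanish unless $a\cdot x^\star=1$, such that
\begin{equation}\label{KKT}
v_i'(x_i^\star)\le\sum_{a\in A}\lambda_aa_i\quad\forall\,i\in\mN,\qquad\text{with equality if }x_i^\star>0.
\end{equation}
Multiplying by $x_i^\star$ and summing gives $\sum_a\lambda_a=\nabla W(x^\star)\cdot x^\star$.

\section{An End-to-End Formulation of the Design Problem}\label{secform}

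Generalized proportional allocation turns a demand vector $y$ into the rates
\begin{equation}\label{EQx}
x=r_A(y)\,y,\qquad r_A(y)=1/g_A(y)\ \text{ for }y\ne0,\qquad r_A(0)=0.
\end{equation}
This is the rule of \cite{SA} without its correction for links that have a single active agent. It is always feasible, and it depends on the network through just one number, which could be found by scaling all flows up together until some link saturates.

The taxes of \cite{SA} require much more: every route, every coefficient $\alpha_i^l$, and the spare capacity of every link. We study how far this requirement can be removed.

\subsection{Information assumptions}
The designer knows $N$ and $L$, but neither $A$ nor $v$. He collects messages, submits one demand vector to the network, observes the scaling factor, and then sets the taxes. Observing the factor is equivalent to observing all the delivered rates.

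As in \cite{SA}, the solution concept is pure Nash equilibrium (NE) of the complete information game. In particular, the designer may ask the agents to describe the network.

\subsection{Mechanisms, reach and guarantees}
An \emph{end-to-end mechanism} consists of arbitrary message sets $\mS_i$ with product $\mS$, a demand map $y:\mS\to\R_+^N$, and a tax map $t:\mS\times\R_+\to\R^N$. None of these depends on the environment. In network $A$, the profile $s$ yields the rates \eqref{EQx} for $y=y(s)$ and the taxes $t(s,r_A(y(s)))$.

The mechanism \emph{guarantees} $\gamma\in(0,1]$ if in every environment a NE exists and every NE allocation $x$ satisfies $W(x)\ge\gamma W(x^\star)$. Guaranteeing $1$ means fully implementing $x^\star$. The mechanism has \emph{strong budget balance} (SBB) if its taxes sum to zero at every profile in every network.

Let $\mB_k(y)=\{y'\in\R_+^N:\|y'-y\|_0\le k\}$. The mechanism has \emph{reach} $k\ge1$ if, at every NE $s$ of every environment,
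\[
y(s_i',s_{-i})\in\mB_k(y(s))\qquad\forall\,i\in\mN,\ s_i'\in\mS_i .
\]
A deviation then rescales the rates of all but $k$ agents by a common factor. Suppose each agent quotes his own demand together with signals that affect only taxes, as in both mechanisms of \cite{SA}. Then the reach is one, however many such signals there are. Reach two allows an agent to alter the demand of one other flow as well.

The table summarises the guarantees. It assumes $L\ge3$ and $N\ge6L$, and $\varepsilon\in(0,1)$ is arbitrary.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Reach & Attainable (Theorem \ref{thmech}) & Unattainable (Theorem \ref{thlow})\\\hline
$1$ & $(1-\varepsilon)/L$ & above $3/(L-1)$\\
any $k\ge2$ & $\Omega\big(1/(\log^2L\,\log N)\big)$ & above $2k/\lfloor\log_2L\rfloor$\\
$\lfloor\log_2L\rfloor+1\le k\le L-2$ & $1-\varepsilon$ & $1$\\
$L$ & $1$ &
\end{tabular}
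\end{center}

Both columns rest on the same notion. Networks $A$ and $A'$ are \emph{$k$-indistinguishable at $y$} if $g_A=g_{A'}$ on $\mB_k(y)$.

\section{Limits of End-to-End Mechanisms}\label{seclow}

The bounds in this section assume neither budget balance nor individual rationality, and they place no regularity condition on the mechanism.

\begin{theorem}[Impossibility]\label{thlow}
Let $L\ge3$ and $N\ge6L$. Suppose an end-to-end mechanism has reach $k$ and guarantees $\gamma$.
\begin{enumerate}
\item[(a)] If $k=1$, then $\gamma\le3/(L-1)$.
\item[(b)] For every $k$, $\gamma\le2k/\lfloor\log_2L\rfloor$.
\item[(c)] If $k\le L-2$, then $\gamma<1$.
\end{enumerate}
\end{theorem}

We first show that equilibria transfer between indistinguishable networks, and then construct networks for each part. In (a) and (b) we have no control over the equilibrium demand, so those constructions must work at every $y\neq0$.

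\begin{lemma}[Transfer of Equilibria]\label{lemtrans}
Let $s$ be a NE in $(A,v)$ of a mechanism with reach $k$. If $A'$ is $k$-indistinguishable from $A$ at $y(s)$, then $s$ is a NE in $(A',v)$, with the same allocation.
\end{lemma}
\begin{proof}
At $s$ and at every unilateral deviation from it, the demand lies in $\mB_k(y(s))$. The two networks therefore return the same scaling factor, and hence the same rates, taxes and utilities.
\end{proof}

\begin{lemma}[Three Links]\label{lemthree}
Let $L\ge3$ and $N\ge6L$. There is a network $A$ with $\sum_ix_i\le3$ on $P_A$ such that, at every $y\ne0$, some $1$-indistinguishable network can carry total rate $L-1$.
\end{lemma}
\begin{proof}
Split $\mN$ into groups $G_1,G_2,G_3$ of at least $2L$ agents each, and let $A=\{\one_{G_1},\one_{G_2},\one_{G_3}\}$. Given $y\ne0$, number the groups so that the loads $\ell_h=\one_{G_h}\cdot y$ satisfy $\ell_1\ge\ell_2\ge\ell_3$. Split $G_3$ into blocks $D_1,\dots,D_{L-2}$ of at least two agents each. Obtain $A'$ by replacing the link $\one_{G_3}$ with the links
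\[
a^m=\one_{D_m}+\mu_m\one_{G_1},\qquad
\mu_m=\frac{\ell_3-\one_{D_m}\cdot y}{\ell_1}\in[0,1],\qquad m=1,\dots,L-2.
\]
Each has load $a^m\cdot y=\ell_3$. Consider $y'=y+\tau e_i\ge0$.
\begin{itemize}
\item If $i\in G_1$, then $a^m\cdot y'=\ell_3+\mu_m\tau$. This is at most $\ell_1+\tau$ for $\tau\ge0$ and at most $\ell_2$ for $\tau<0$. Both networks have highest load $\max(\ell_1+\tau,\ell_2)$.
\item If $i\in G_2$, both have highest load $\max(\ell_1,\ell_2+\tau)$.
\item If $i\in G_3$, both have highest load $\max(\ell_1,\ell_3+\tau)$.
\end{itemize}
So the networks are $1$-indistinguishable at $y$. In $A'$ it is feasible to give rate $1$ to one agent of $G_2$ and one agent of each block, and rate $0$ to the rest.
\end{proof}

\begin{lemma}[Cube]\label{lemcube}
Let $L\ge3$, $N\ge6L$ and $B=\lfloor\log_2L\rfloor$. There is a network $A$ with $\sum_ix_i\le2$ on $P_A$ such that, at every $y$, some $k$-indistinguishable network can carry total rate $B/k$.
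\end{lemma}
\begin{proof}
Split $\mN$ into groups $G_{j,0},G_{j,1}$, $1\le j\le B$, of at least two agents each. Let $A$ consist of the links
\[
a^\sigma=\sum_{j=1}^B\one_{G_{j,\sigma_j}},\qquad\sigma\in\{0,1\}^B.
\]
The all-zero and all-one strings together cover every agent, so the total rate is at most $2$.

A most loaded link is found by choosing, for each $j$, a group with the larger total demand. Let $\sigma^\star$ be such a choice at $y$. Let $A'$ contain the links $a^\sigma$ for which $\sigma$ differs from $\sigma^\star$ in at most $k$ places. Since $k\ge1$, every agent uses a link of $A'$.

Passing to $y'\in\mB_k(y)$ affects at most $k$ indices $j$, so $A'$ contains a most loaded link of $A$ at $y'$. Hence the networks are $k$-indistinguishable at $y$. Finally, give rate $1/k$ to one agent in each group $G_{j,1-\sigma_j^\star}$. No link of $A'$ carries more than $k$ of these $B$ agents.
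\end{proof}

\begin{lemma}[Hidden Link]\label{lemhidden}
Let $k+2\le\min(L,N)$ and $x^0=\one/N$, where $\one=\one_{\mN}$. There are networks $A'$ and $A=A'\cup\{q\}$, with all coefficients in $[1/2,2]$, that are $k$-indistinguishable at every positive multiple of $x^0$ and have the following property. If $\nabla W(x^0)=q$, then $x^0$ is optimal in $A$ but not in $A'$.
\end{lemma}
\begin{proof}
Choose a $k$-dimensional subspace $T\subset\one^\perp$ whose projection onto every set of $k$ coordinates is bijective. To see that one exists, note that any $k$ coordinates of a vector in $\one^\perp$ can be prescribed freely. Each condition therefore says that a certain non-zero polynomial in $k$ spanning vectors does not vanish, and there are finitely many conditions.

Take a small simplex in $T$, with vertices $w^0,\dots,w^k$ and with $0$ in its relative interior. Its projection onto any $k$ coordinates is a neighbourhood of $0$. Since $k<N-1$, we can choose a small $u\in\one^\perp\setminus T$ whose projection onto any $k$ coordinates lies in that of the simplex. Put
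\[
A'=\{\one+w^0,\dots,\one+w^k\},\qquad q=\one+u .
\]
If $y'=c\one+\xi$ with $\|\xi\|_0\le k$, then
\[
u\cdot y'=u\cdot\xi\le\max_m w^m\cdot\xi=\max_m w^m\cdot y'.
\]
This proves indistinguishability.

Every link is saturated at $x^0$. In $A$, the multiplier $\lambda_q=1$ verifies \eqref{KKT}. Optimality in $A'$ would require $q=\sum_m\lambda_m(\one+w^m)$. Taking the inner product with $\one$ gives $\sum_m\lambda_m=1$, and then $u\in T$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlow}]
For $\delta>0$ let $\phi_\delta(z)=z+\delta\ln(1+z/\delta^2)$. This function satisfies (V), is at least $z$, and tends to $z$ uniformly on $[0,1]$ as $\delta\to0$.

For (a), give every agent the valuation $\phi_\delta$ and take a NE in the network of Lemma \ref{lemthree}. Its demand is non-zero because $\gamma>0$. Its welfare is at most $3+N\delta\ln(1+\delta^{-2})$. By Lemma \ref{lemtrans} it is also a NE in a network whose optimal welfare is at least $L-1$. Letting $\delta\to0$ gives (a). The same argument with Lemma \ref{lemcube} gives (b).

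For (c), use Lemma \ref{lemhidden} with $v_i=q_i\phi_\delta/\phi_\delta'(1/N)$. If $\gamma=1$, there is a NE in $(A,v)$ with allocation $x^0$, and its demand is a positive multiple of $x^0$. By Lemma \ref{lemtrans} it is a NE in $(A',v)$, where $x^0$ is not optimal.
\end{proof}

These bounds do not exploit the corner cases excluded in \cite{SA}. In every network used above, each link has at least two agents, all coefficients are at most $2$, and all feasible rates are at most $2$. The valuations have the form $\theta_i\phi_\delta$ with $\theta_i/\theta_j\le4$. Hence $\sum_a\lambda_a\le N(2+\delta)\max_j\theta_j$, whereas $v_i'(0)\ge\theta_i/\delta$. By \eqref{KKT}, all optimal rates are positive once $\delta$ is small in terms of $N$.

\section{An End-to-End Mechanism with Strong Budget Balance}\label{secmech}

In the mechanism of this section the agents agree on rates, prices and a description of the network. Any agent may test the description by changing a few demands, and he is rewarded if it predicts the wrong scaling factor. The main difficulty is to find nearly optimal rates at which these limited tests certify enough of the network.

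\subsection{Mechanism}
Fix $N\ge3$, $L\ge2$, a reach $k$ and a target $\gamma\in(0,1]$. A \emph{claim} is a triple $\kappa=(\hat x,q,\hat A)$, where $\hat A$ is a network, $\hat x,q\in\R_+^N$ and $g_{\hat A}(\hat x)=1$. The claim is \emph{sound} if
\begin{equation}\label{EQsound}
\gamma\,q\cdot z\le q\cdot\hat x\qquad\forall\,z\in P_{A'}
\end{equation}
for every network $A'$ that is $k$-indistinguishable from $\hat A$ at $\hat x$. For $k=1$ we also require a sound claim to have $\hat x>0$. Soundness is a property of the claim alone and does not refer to the true environment.

Agent $i$ sends $s_i=(y_i,o_i,\kappa_i,b_i)$, where
\begin{itemize}
\item $y_i\ge0$ is his own demand;
\item $o_i$ is a list of at most $k-1$ other agents, each with a non-negative replacement demand;
\item $\kappa_i$ is a sound claim;
\item $b_i\ge0$ is a stake.
\end{itemize}
Entry $j$ of $y(s)$ is $y_j$ if nobody lists $j$. Otherwise it is the replacement given by the lowest-numbered agent who lists $j$. The network returns the factor $r$ and the rates $x=r\,y(s)$.

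Agent $i$ \emph{endorses} $\kappa=(\hat x,q,\hat A)$ if $s_i=(\hat x_i,\emptyset,\kappa,0)$. Taxes are set in three cases.
\begin{enumerate}
\item[(T1)] If all agents endorse the same claim, then $t=0$.
\item[(T2)] If all agents except $i$ endorse $(\hat x,q,\hat A)$, and $i$ does not, then
\[
t_i=q_i(x_i-\hat x_i)-b_i\,\big|r-r_{\hat A}(y(s))\big|,\qquad t_j=-\frac{t_i}{N-1}\quad(j\ne i).
\]
\item[(T3)] Otherwise, $t_i=-b_i+\frac1{N-1}\sum_{j\ne i}b_j$ for every $i$.
\end{enumerate}
Since $N\ge3$, at most one claim has $N-1$ or more endorsers, so the taxes are well defined. They sum to zero in each case.

\subsection{Results}

\begin{theorem}[Implementation]\label{thmech}
Let $N\ge3$, $L\ge2$ and $\varepsilon\in(0,1)$. The mechanism above has reach $k$ and guarantees $\gamma$ in each of the following cases:
\begin{enumerate}
\item[(a)] $k=1$ and $\gamma=(1-\varepsilon)/L$;
\item[(b)] $k=2$ and $1/\gamma=15\,(\ln L)(1+\log_2L)(1+\ln N)$;
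\item[(c)] $k=\lfloor\log_2L\rfloor+1$ and $\gamma=1-\varepsilon$;
\item[(d)] $k=L$ and $\gamma=1$.
\end{enumerate}
It is feasible at every profile and has SBB. At every NE all taxes are zero, so every agent is at least as well off as with no rate and no tax.
\end{theorem}

The first three lemmas reduce the theorem to finding one sound and truthful claim in each environment. The remaining lemmas construct that claim.

\begin{lemma}[Consensus]\label{lemcons}
At every NE all agents endorse the same claim. Consequently the equilibrium taxes are zero and the mechanism has reach $k$.
\end{lemma}
\begin{proof}
Raising a stake leaves the rates unchanged and creates no new endorser. In case (T3), any agent can therefore raise his stake, remain in (T3), and gain.

In case (T2), let an endorser raise his stake. The common claim then has $N-2$ endorsers, and any other claim has at most $1<N-1$. So (T3) applies, and his utility grows without bound with his stake.

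Only (T1) remains. There all lists are empty, so a deviator changes his own entry of the demand vector and at most $k-1$ others.
\end{proof}

\begin{lemma}[Efficiency]\label{lemeff}
Every NE allocation has welfare at least $\gamma W(x^\star)$.
\end{lemma}
\begin{proof}
Let $(A,v)$ be the environment and $(\hat x,q,\hat A)$ the endorsed claim. Suppose $g_A(y')\ne g_{\hat A}(y')$ for some $y'\in\mB_k(\hat x)$. Choose an agent $i$ with $y_i'\ne\hat x_i$, or any agent if $y'=\hat x$. He can bring about the demand $y'$, and by (T2) a large stake makes this profitable. Hence $A$ is $k$-indistinguishable from $\hat A$ at $\hat x$. It follows that the allocation is $\hat x$, that \eqref{EQsound} holds for $A'=A$, and that a deviator $i$ pays exactly $q_i(x_i-\hat x_i)$.

Agent $i$ can ensure that some entry of the demand vector other than his own is positive. For $k=1$ this holds because $\hat x>0$, and for $k\ge2$ he can use his list. Letting his own demand run from $0$ to $\infty$, he then obtains every rate in $[0,1/g_A(e_i))$. Every $z\in P_A$ has $z_i\le1/g_A(e_i)$, so the equilibrium condition and continuity give
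\[
v_i(z_i)-q_iz_i\le v_i(\hat x_i)-q_i\hat x_i\qquad\forall\,z\in P_A,\ i\in\mN.
\]
Sum over $i$. Taking $z=0$ gives $q\cdot\hat x\le W(\hat x)$. Taking $z=x^\star$ and using \eqref{EQsound} gives
\[
W(x^\star)\le W(\hat x)+(1/\gamma-1)\,q\cdot\hat x\le W(\hat x)/\gamma.\qedhere
\]
\end{proof}

\begin{lemma}[Existence]\label{lemexis}
If the claim $(\hat x,\nabla W(\hat x),A)$ is sound, then its endorsement by all agents is a NE in $(A,v)$.
\end{lemma}
\begin{proof}
The claim predicts every scaling factor correctly. A deviator who obtains rate $x_i$ therefore has utility $v_i(x_i)-v_i'(\hat x_i)(x_i-\hat x_i)$. By concavity this is at most $v_i(\hat x_i)$.
\end{proof}

We next ask which links the tests can certify. For a finite non-empty set $V\subset\R^N$ and $d\in\R^N$, let $V[d]$ be the set of points $a\in V$ that maximise $a\cdot d$. Since $V$ is finite, for every $u\in\R^N$ we have
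\begin{equation}\label{EQlex}
V[d+\tau u]=(V[d])[u]\qquad\text{for all sufficiently small }\tau>0.
\end{equation}

\begin{lemma}[Certified Links]\label{lemcert}
Let $A'$ be $k$-indistinguishable from $A$ at $y$. If $y'\in\mB_{k-1}(y)$, $y'>0$ and $A[y']=\{a\}$, then $a\in A'$.
\end{lemma}
\begin{proof}
Take $a'\in A'[y']$ and $i\in\mN$. For small $\tau$ of either sign, $y'+\tau e_i$ lies in $\mB_k(y)$, and
\[
a'\cdot(y'+\tau e_i)\le g_{A'}(y'+\tau e_i)=g_A(y'+\tau e_i)=a\cdot(y'+\tau e_i).
\]
Equality holds at $\tau=0$. Hence $a_i'=a_i$.
\end{proof}

To apply this lemma we need a nearly optimal point that can be perturbed in every direction.

\begin{lemma}[Positive Rates]\label{lempos}
Let $(A,v)$ be an environment and $\varepsilon\in(0,1)$. There are $x^0>0$ with $g_A(x^0)=1$, a number $\Lambda>0$ and a positive vector $p\in\conv A[x^0]$ such that, for all $x$ in a neighbourhood of $x^0$,
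\begin{equation}\label{EQpos}
\nabla W(x)\le\Lambda p,\qquad\nabla W(x)\cdot x\ge(1-\varepsilon)\Lambda.
\end{equation}
\end{lemma}
\begin{proof}
The function $\nabla W(x)\cdot x$ has a minimum $\mu>0$ on the compact set $\{x\ge0:g_A(x)=1\}$. Take $0<\delta<\varepsilon\mu/N$, and let $x^0>0$ maximise $W(x)+\delta\sum_i\ln x_i$ over $P_A$. This objective is increasing, so $g_A(x^0)=1$. Its KKT conditions read
\[
v_i'(x_i^0)+\delta/x_i^0=\Lambda p_i\qquad\forall\,i\in\mN,
\]
where $\Lambda>0$ is the sum of the multipliers and $p\in\conv A[x^0]$. Thus $p>0$. Since $p\cdot x^0=1$, we have $\Lambda=\nabla W(x^0)\cdot x^0+N\delta$, and $N\delta<\varepsilon\mu\le\varepsilon\Lambda$. Both inequalities in \eqref{EQpos} are therefore strict at $x^0$, and they persist nearby.
\end{proof}

The vector $p$ is an average of saturated links. We will move from $x^0$ in a single direction $d$, chosen so that the links certified at the new point nearly reproduce $p$. Call $a\in V$ \emph{$j$-visible from $d$} if $V[d+\xi]=\{a\}$ for some $\xi\in\R^N$ with $\|\xi\|_0\le j$.

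\begin{lemma}[Logarithmically Many Changes]\label{lemlog}
Let $V\subset\R^N$ have at most $L$ points and let $p\in\conv V$. There is a vector $d$ such that $p$ is a convex combination of points that are $\lfloor\log_2L\rfloor$-visible from $d$.
\end{lemma}
\begin{proof}
Call $C\subset V$ a \emph{cell of $d$} if $C=V[d+\xi]$ for some $\xi$ with
\begin{equation}\label{EQcell}
2^{\|\xi\|_0}\,|C|\le L.
\end{equation}
A \emph{decomposition} consists of a vector $d$ and weights $w(C,a)\ge0$, indexed by the cells $C$ of $d$ and the points $a\in C$, such that
\[
\sum_{C,a}w(C,a)=1,\qquad\sum_{C,a}w(C,a)\,a=p.
\]
Put $\theta_C=\sum_aw(C,a)$, and define the cost of the decomposition as $\sum_C\theta_C|C|$.

Decompositions exist because $V$ is a cell of $0$. Only finitely many families of cells can occur, and the weights for each family form a compact set. So there is a decomposition of least cost. Fix one, call a cell \emph{used} if $\theta_C>0$, and form the Minkowski sum
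\[
Q=\sum_{C\text{ used}}\theta_C\conv C,
\]
which contains $p$.

\emph{Step 1: $p\in\ri Q$.} Otherwise some linear functional $u$ is not constant on $Q$ and is maximised over $Q$ at $p$. Then $w(C,a)>0$ implies $a\in C[u]$, and $C[u]\ne C$ for at least one used cell. By \eqref{EQlex}, for small $\tau>0$ each used cell $C=V[d+\xi]$ satisfies $C[u]=V[d+\tau u+\xi]$. Thus all the sets $C[u]$ are cells of the one vector $d+\tau u$. Moving the weights from each $C$ to $C[u]$ gives a decomposition of lower cost, a contradiction.

\emph{Step 2: every used cell is a singleton.} The relative interior of a sum of convex sets is the sum of their relative interiors \cite[Corollary 6.6.2]{Rock}. Moreover, a point of $\ri\conv C$ is a convex combination of all the points of $C$ with positive weights. By Step 1 we may therefore assume, without changing any $\theta_C$, that $w(C,a)>0$ for every used $C$ and every $a\in C$.

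Suppose a used cell $C=V[d+\xi]$ has at least two points, and take a coordinate $i$ that is not constant on it. The sets $C[e_i]$ and $C[-e_i]$ are disjoint, so one of them, say $C'$, has at most $|C|/2$ points. By \eqref{EQlex}, $C'=V[d+\xi\pm\tau e_i]$ for small $\tau>0$. The support of the perturbation has grown by at most one, so \eqref{EQcell} still holds and $C'$ is a cell of $d$. Moving the weights $w(C,a)$, $a\in C'$, to the cell $C'$ lowers the cost. This is again a contradiction.

By \eqref{EQcell}, the point in each used cell is $\lfloor\log_2L\rfloor$-visible from $d$.
\end{proof}

For a single change we need two standard facts about entropy. For $z\in\conv V$, let $H(z)$ be the largest entropy of a probability distribution on $V$ with mean $z$. Thus $0\le H\le\ln|V|$.
\begin{enumerate}
\item[(H1)] $H$ is continuous on $\conv V$, since it is concave and upper semicontinuous on a polytope \cite[Theorem 10.2]{Rock}.
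\item[(H2)] Let $F$ be a face of $\conv V$ of positive dimension and let $z\in\ri F$. The maximising distribution has support $V\cap F$, and its covariance matrix $\Sigma$ is positive definite on the linear space parallel to $F$. The restriction of $H$ to $\ri F$ is smooth, and its Hessian at $z$ is $-\Sigma^{-1}$ on that space.
\end{enumerate}
Fact (H2) is the Legendre duality between negative entropy and the log-partition function, applied to the exponential family on $V\cap F$ \cite[Chapter 3]{WJ}.

\begin{lemma}[One Change]\label{lemone}
Let $N\ge3$ and $L\ge2$. Let $V\subset\R_+^N$ have at most $L$ points and let $p\in\conv V$ be positive. There are a vector $d$ and a convex combination $p'$ of points $1$-visible from $d$ such that
\[
p\le\Gamma p',\qquad\Gamma=2e^2(\ln L)(1+\log_2L)(1+\ln N).
\]
\end{lemma}
\begin{proof}
We construct a chain of faces such that each coordinate is large on some face, relative to the dimension of that face. One vector $d$ will then serve the whole chain.

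Put $\beta=\ln N$ and $\chi=(1+\beta)\ln L$, and note that $\chi\ge1$. For non-empty $U\subset\mN$, define on $\conv V$
\[
\Phi_U(z)=\frac{H(z)}{\ln L}+\Psi_U(z),\qquad
\Psi_U(z)=\frac1\beta\ln\sum_{i\in U}\Big(\frac{p_i}{z_i}\Big)^{\beta},
\]
with value $+\infty$ if $z_i=0$ for some $i\in U$. By (H1), $\Phi_U$ is lower semicontinuous. Shrinking $U$ does not increase it, and $\Phi_{\mN}(p)\le2$. For a face $F$ write $M_i(F)=\max_{a\in F}a_i$.

\emph{Step 1: a minimiser has a large coordinate on its face.} Suppose $z\in\ri F$ minimises $\Phi_U$ over a face $F$ of dimension $n$, and $\Phi_U(z)\le2$. We claim that
\begin{equation}\label{EQlarge}
M_i(F)\ge\frac{(n+1)\,p_i}{e^2\chi}\qquad\text{for some }i\in U.
\end{equation}
For every $i\in U$ we have $\ln(p_i/z_i)\le\Psi_U(z)\le2$, so $z_i\ge e^{-2}p_i$. This proves the claim when $n=0$.

Let $n\ge1$. Let $\pi$ be the probability vector proportional to $(p_i/z_i)^\beta$ on $U$ and zero elsewhere. Differentiating twice and dropping a non-positive square term gives
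\[
u^{\top}\nabla^2\Psi_U(z)\,u\le(1+\beta)\sum_{i\in U}\pi_i\frac{u_i^2}{z_i^2}.
\]
By (H2), the second-order condition for a minimum therefore implies
\[
u^{\top}\Sigma^{-1}u\le\chi\sum_{i\in U}\pi_i\frac{u_i^2}{z_i^2}\qquad\text{for every $u$ parallel to }F.
\]
Write $\Sigma=\sum_{j=1}^nu^j(u^j)^{\top}$ with orthogonal eigenvectors $u^j$, so that $(u^j)^{\top}\Sigma^{-1}u^j=1$. Summing the last inequality over these vectors gives
\[
n\le\chi\sum_{i\in U}\pi_i\frac{\Sigma_{ii}}{z_i^2}.
\]
A random variable in $[0,M_i(F)]$ with mean $z_i$ has variance at most $M_i(F)z_i-z_i^2$. Hence
\[
\sum_{i\in U}\pi_i\frac{M_i(F)}{z_i}\ge1+\frac n\chi\ge\frac{n+1}{\chi}.
\]
Some $i\in U$ thus has $M_i(F)\ge(n+1)z_i/\chi$, and \eqref{EQlarge} follows.

\emph{Step 2: a chain of faces.} Start with $F_0=\conv V$, $z^0=p$ and $U_1=\mN$. For $m=1,\dots,N$, let $z^m$ minimise $\Phi_{U_m}$ over $F_{m-1}$. Let $F_m\subset F_{m-1}$ be the face that has $z^m$ in its relative interior, and let $n_m$ be its dimension. Inductively,
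\[
\Phi_{U_m}(z^m)\le\Phi_{U_m}(z^{m-1})\le2.
\]
So Step 1 supplies an index $i_m\in U_m$ that satisfies \eqref{EQlarge} on $F_m$. Put $U_{m+1}=U_m\setminus\{i_m\}$. The indices $i_1,\dots,i_N$ exhaust $\mN$.

\emph{Step 3: the direction.} Choose $f^m$ with $V[f^m]=V\cap F_m$ for $1\le m\le N$, and a linear functional $f^{N+1}$ that is injective on $V$. Set
\[
d=\sum_{m=1}^{N+1}\tau^{2m}f^m.
\]
For small $\tau>0$, maximising $d+\tau^{2m+1}e_{i_m}$ over $V$ is the same as maximising, in order of priority,
\[
f^1,\dots,f^m,\ e_{i_m},\ f^{m+1},\dots,f^{N+1}.
\]
Fix one $\tau$ that works for all $m\le N$. The first $m$ functionals select $V\cap F_m$, and the last one leaves a single point $a^m$. Thus $a^m\in F_m$ is $1$-visible from $d$, and
\begin{equation}\label{EQpick}
a^m_{i_m}=M_{i_m}(F_m)\ge\frac{(n_m+1)\,p_{i_m}}{e^2\chi}.
\end{equation}

\emph{Step 4: averaging.} Group the indices into the classes $T_h=\{m:2^h\le n_m+1<2^{h+1}\}$, $h\ge0$. Since $n_m+1\le L$, at most $1+\log_2L$ classes are non-empty.

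Fix a non-empty class. The points $a^m$, $m\in T_h$, are non-zero and lie in the largest face of the class. Their linear span therefore has dimension less than $2^{h+1}$. Among these points choose a basis of the span with the largest volume. By Cramer's rule, each $a^m$ in the class has coefficients in $[-1,1]$ in this basis. The basis vectors are non-negative, so $a^m$ is at most their sum. By \eqref{EQpick}, their average $\bar a^h$ satisfies
\[
\bar a^h_{i_m}\ge\frac{a^m_{i_m}}{2^{h+1}}\ge\frac{p_{i_m}}{2e^2\chi}\qquad\forall\,m\in T_h.
\]
Let $p'$ be the average of the vectors $\bar a^h$ over the non-empty classes. Every coordinate is some $i_m$, so $p\le2e^2\chi(1+\log_2L)\,p'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmech}]
Feasibility and SBB hold by construction. By Lemmas \ref{lemcons}--\ref{lemexis}, it remains to find, in each environment $(A,v)$, a point $\hat x$ such that $(\hat x,q,A)$ is a sound claim for $q=\nabla W(\hat x)$. Below, $A'$ denotes any network that is $k$-indistinguishable from $A$ at $\hat x$.

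\emph{Cases (a) and (d).} If $z\ge0$ and $\|z\|_0\le k$, then
\begin{equation}\label{EQsparse}
g_{A'}(z)=\lim_{\tau\to\infty}\frac{g_{A'}(\hat x+\tau z)}{\tau}
=\lim_{\tau\to\infty}\frac{g_{A}(\hat x+\tau z)}{\tau}=g_A(z).
\end{equation}
It suffices to check \eqref{EQsound} at a vertex $z$ of $P_{A'}$, and such a vertex has at most $L$ non-zero entries.

In case (d), take $\hat x=x^\star$. By \eqref{EQsparse}, $z\in P_A$, so the optimality of $x^\star$ gives $q\cdot z\le q\cdot\hat x$.

In case (a), take $\hat x=x^0$ from Lemma \ref{lempos}. Each vector $z_ie_i$ lies in $P_{A'}$, and hence in $P_A$ by \eqref{EQsparse}. Therefore $q_iz_i\le\Lambda p_iz_i\le\Lambda$, and
\[
q\cdot z\le L\Lambda\le\frac{L}{1-\varepsilon}\,q\cdot\hat x .
\]

\emph{Cases (b) and (c).} Take $x^0,\Lambda,p$ from Lemma \ref{lempos} and let $V=A[x^0]$. Apply Lemma \ref{lemone} in case (b) and Lemma \ref{lemlog} in case (c). We obtain a vector $d$ and a convex combination $p'$ of points $(k-1)$-visible from $d$, with $p\le Kp'$. Here $K=\Gamma$ in case (b) and $K=1$ in case (c). For each point $a$ in the combination, fix $\xi^a$ with $\|\xi^a\|_0\le k-1$ and $V[d+\xi^a]=\{a\}$. Put
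\[
\hat x=\frac{x^0+\tau d}{g_A(x^0+\tau d)},\qquad
y^a=\frac{x^0+\tau(d+\xi^a)}{g_A(x^0+\tau d)}.
\]
For small $\tau>0$ all these vectors are positive, \eqref{EQpos} holds at $\hat x$, and $A[y^a]=\{a\}$ by \eqref{EQlex}. Since $y^a\in\mB_{k-1}(\hat x)$, Lemma \ref{lemcert} gives $a\in A'$. Hence $p'\cdot z\le1$ for all $z\in P_{A'}$, and
\[
q\cdot z\le\Lambda\,p\cdot z\le K\Lambda\le\frac{K}{1-\varepsilon}\,q\cdot\hat x .
\]
This proves (c). For (b), apply Lemma \ref{lempos} with $\varepsilon=1-2e^2/15$, which is positive.
\end{proof}

\section{Discussion and Generalizations}\label{secgen}

\subsection*{Relevant Literature}
The model and the allocation rule come from \cite{SA}. Sinha and Anastasopoulos extended the approach to general linear constraints in \cite{SAgen}, where the constraints are explicitly assumed to be known to the designer. Heydaribeni and Anastasopoulos \cite{HA} made the exchange of messages local, but their taxes still use the routes and the individual link capacities. The game form of Kakhbod and Teneketzis \cite{KT} also charges link by link. The scalar-bid mechanisms of Yang and Hajek \cite{YH} and of Johari and Tsitsiklis \cite{JT} maximise surrogate valuations over a known capacity region.

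Theorem \ref{thlow}(a) shows that, under the rule \eqref{EQx} and with each agent controlling only his own demand, no choice of extra signals or taxes can replace this knowledge. Theorem \ref{thmech} shows that a larger reach can. We are not aware of earlier welfare bounds for mechanisms that observe only the delivered rates.

Implementation with an unknown feasible set was studied by Hurwicz, Maskin and Postlewaite \cite{HMP}. There an agent's message set may depend on his true endowment, whereas our message sets are fixed. The closest model is that of Corch\'on and Triossi \cite{CT}, in which infeasible outcomes are renegotiated into feasible ones; the scaling \eqref{EQx} plays a similar role here. They characterise implementable choice rules, while our bounds relate welfare to the influence of a single agent.

Several tools are borrowed. The division into consensus, a single dissenter and a remaining case without equilibria is due to Maskin \cite{Maskin}. The connection between verifying an outcome by prices and implementing it is developed by Segal \cite{Segal}. The halving in Step 2 of Lemma \ref{lemlog} is the standard argument that bounds the recursive teaching dimension of a class by the logarithm of its size \cite{DFSZ}. Here it is combined with Step 1, so that one direction serves all the cells while the point $p$ is preserved. The bases of largest volume in Lemma \ref{lemone} are the barycentric spanners of Awerbuch and Kleinberg \cite{AK}.

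\subsection*{Full versus partial implementation}
The losses in Theorem \ref{thlow} arise entirely from the requirement that all equilibria be good. Take $k=1$ and admit every claim, sound or not. The proof of Lemma \ref{lemexis} then shows that endorsing $(x^\star,\nabla W(x^\star),A)$ is a NE. So agents who truthfully describe the network sustain the optimum even with reach one. The obstacle is an agreement on a false description that no single agent can disprove.

\subsection*{Limitations and open questions}
The mechanism of Section \ref{secmech} is meant to establish what is attainable. Each message contains $O(NL)$ numbers, the taxes are discontinuous, and unwanted equilibria are removed by unbounded stakes. We make no claim about mixed equilibria, learning dynamics, or the cost of computing a sound claim. The impossibility results allow all of these features.

Beyond the constant factor for reach one, three gaps remain. For reach two, the worst-case loss factor lies between $\Omega(\log L)$ and $O(\log^2L\,\log N)$, and we do not know whether the dependence on $N$ is needed. The least reach that gives every guarantee below one lies between $\frac12\lfloor\log_2L\rfloor$ and $\lfloor\log_2L\rfloor+1$. For exact implementation, the case of reach $L-1$ is undecided.

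\begin{thebibliography}{99}

\bibitem{SA} A. Sinha and A. Anastasopoulos, ``Generalized proportional allocation mechanism design for unicast service on the Internet,'' arXiv:1401.1760, 2014.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{WJ} M. J. Wainwright and M. I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Foundations and Trends in Machine Learning}, vol.~1, pp.~1--305, 2008.

\bibitem{SAgen} A. Sinha and A. Anastasopoulos, ``A general mechanism design methodology for social utility maximization with linear constraints,'' arXiv:1503.02240, 2015.

\bibitem{HA} N. Heydaribeni and A. Anastasopoulos, ``Distributed mechanism design for network resource allocation problems,'' arXiv:1904.01222, 2019.

\bibitem{KT} A. Kakhbod and D. Teneketzis, ``Correction to `An efficient game form for unicast service provisioning','' arXiv:0910.5502.

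\bibitem{YH} S. Yang and B. Hajek, ``VCG-Kelly mechanisms for allocation of divisible goods: Adapting VCG mechanisms to one-dimensional signals,'' \emph{IEEE Journal on Selected Areas in Communications}, vol.~25, no.~6, 2007.

\bibitem{JT} R. Johari and J. N. Tsitsiklis, ``Efficiency of scalar-parameterized mechanisms,'' \emph{Operations Research}, vol.~57, no.~4, pp.~823--839, 2009.

\bibitem{HMP} L. Hurwicz, E. Maskin and A. Postlewaite, ``Feasible Nash implementation of social choice rules when the designer does not know endowments or production sets,'' in \emph{The Economics of Informational Decentralization: Complexity, Efficiency and Stability}. Kluwer, 1995, pp.~367--433.

\bibitem{CT} L. C. Corch\'on and M. Triossi, ``Implementation with state dependent feasible sets and preferences: A renegotiation approach,'' working paper, Universidad Carlos III de Madrid, 2005.

\bibitem{Maskin} E. Maskin, ``Nash equilibrium and welfare optimality,'' \emph{Review of Economic Studies}, vol.~66, pp.~23--38, 1999.

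\bibitem{Segal} I. R. Segal, ``Nash implementation with little communication,'' \emph{Theoretical Economics}, vol.~5, pp.~51--71, 2010.

\bibitem{DFSZ} T. Doliwa, G. Fan, H. U. Simon and S. Zilles, ``Recursive teaching dimension, VC-dimension and sample compression,'' \emph{Journal of Machine Learning Research}, vol.~15, pp.~3107--3131, 2014.

\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{Journal of Computer and System Sciences}, vol.~74, pp.~97--114, 2008.

\end{thebibliography}

\end{document}
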